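# Global Convergence with Optimal Rate and Memory in Subspace Learning for Poisson Streaming Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stream of $N$-dimensional counts can be summarized by a nonnegative $N\times K$ matrix that minimizes a nonconvex expected Poisson loss. Wang and Chi proposed a stochastic approximation (SA) algorithm for this problem and stated that it converges to a local minimum. Their analysis gives no rate, assumes bounded and complete data, and requires storing the whole stream. We give a one-pass algorithm whose expected loss is within $O(t^{-1/2})$ of the global minimum after $t$ samples. For fixed $N,K$ and large $t$, it uses $O(NK\log t)$ bits and $O(N)$ amortized operations per sample. The data may be unbounded, incomplete and dependent, and the minimizers may be degenerate. We prove matching lower bounds on the rate and the memory. A variant converges almost surely to a single global minimizer, at the cost of a logarithmic factor in the rate, and some unbounded factor is necessary. Finally, we identify the limit of the original SA algorithm. It has rank one, and it is either a global minimizer or not a local minimizer at all.**

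***Index Terms*—Poisson data, count data, subspace estimation, global optimization, memory-limited algorithms, minimax rates.**

## I. Introduction

Photon detectors, traffic sensors and document feeds produce long streams of counts. A standard model treats each observation as a Poisson vector whose rate lies in an unknown subspace of dimension $K$. Fitting this subspace is a nonconvex problem, and the Poisson likelihood offers no obvious fixed-size summary of the past. It is therefore natural to ask how much accuracy is lost when the stream cannot be stored.

Wang and Chi [1] formulated the task as the minimization of a penalized expected loss $f$, and proposed an SA algorithm in the style of [2], [3]. Their main theorems state that, for bounded i.i.d. data and under two further boundedness assumptions, the loss converges and the iterates approach a local minimum. Their argument addresses only the first-order optimality condition. It gives no rate, and it does not cover their memory-limited or missing-data algorithms.

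Related work provides two kinds of guarantees. The first concerns stationarity. Zhao, Tan and Xu [4] prove convergence to the critical set for online nonnegative matrix factorization with divergences that include the Poisson loss. Lyu [5] obtains rates for a stationarity gap of stochastic majorization-minimization, also for Markovian data. Neither result bounds the gap to the optimal value. The second kind is global but requires regularity. For example, Gerber and Heine [6] attain a nearly parametric rate with a fixed number of particles. They assume a unique optimum and classical likelihood conditions, and use at least $2^d$ particles for $d$ parameters. Our loss is invariant under column permutations, and it can have optima that are not related by this symmetry.

This paper shows that, in order of magnitude, limiting the memory costs nothing. With $O(NK)$ registers of $O(\log t)$ bits, which is the size of the estimate itself, one can minimize $f$ globally at the minimax rate. We first construct a global solver that reads a histogram many times but needs very little work space. We then supply each histogram entry on demand from fresh samples, using a few stored bits to make repeated answers agree exactly. We also determine when the local-minimum claim of [1] holds. It can fail from every admissible initialization, so a different algorithm is needed.

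Several ingredients come from earlier work. Counting one symbol at a time is familiar in memory-limited inference [7], [8]. Shifted rounding makes randomized computations repeatable in [9]–[11], and our search for a safe shift follows the idea of [10]. Decoding a stored residue from side information goes back to Wyner–Ziv coding [12]; modular counters are used for streaming mean estimation in [13]. The solver uses Newman's approximation of the absolute value [14] and Renegar's sign-condition algorithm [15], [16]. The principle that a rank-deficient local minimizer of a factorization problem is global appears in [17], [18].

Section II states the model and Section III describes the algorithms. Section IV gives the convergence results and lower bounds, and Section V concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $d_i^T$ is row $i$ of $D$, $e_i$ is a coordinate vector, and $\mathbf 1$ is an all-ones vector or matrix. Inequalities and the positive part $(\cdot)_+$ are entrywise. We set $0\log0=0$ and $-\log0=\infty$. Unless stated otherwise, constants $C$, implied constants and the meaning of "large" depend only on the parameters $N,K,\lambda,\mu,B$ below. The constants in the resource bounds $O(NK\log t)$, $O(NKL)$ and $O(N)$ are absolute.

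## II. Signal Model and Problem Statement

In the model of [1], the complete count vector at time $n$ has distribution
$$\mathrm{Pois}(D^\star a_n),\qquad D^\star\in\mathbb R_+^{N\times K},\quad a_n\in\mathbb R_+^K.\tag{1}$$
An observation is a pair $x=(p,y)$. Here $p\in\{0,1\}^N$ marks the observed entries, and $y\in\mathbb Z_+^N$ holds their counts, with $y_i=0$ when $p_i=0$. Write $|x|=\|y\|_1$. For fixed $\lambda,\mu>0$, taken rational when an algorithm is run, define
$$g(x,D,a)=\sum_ip_i\big[d_i^Ta-y_i\log(d_i^Ta)+\log y_i!\big]+\mu\|a\|^2,\qquad h(x,D)=\min_{a\ge0}g(x,D,a).$$
We call the minimizing $a$ the *code* of $x$. The expected and empirical losses of [1] are
$$f(D)=\mathbb E\,h(x,D)+\lambda\|D\|^2,\qquad f_t(D)=\frac1t\sum_{n\le t}h(x_n,D)+\lambda\|D\|^2.$$
Let $f^*$ and $\mathcal M$ be the minimum value and the set of minimizers of $f$ over all $D\ge0$. The *risk* of an estimate $\hat D_t$ is $\mathbb Ef(\hat D_t)-f^*$.

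A stream with marginal law $P=(P_x)$ is *$B$-admissible* if it satisfies two conditions.

B1) It is stationary, and the law of $x_{n+k}$ given $x_1,\dots,x_n$ is almost surely (a.s.) within $Be^{-k/B}$ of $P$ in total variation.

B2) $\mathbb Ee^{|x|/B}\le2$, and $P(y_i\ge1)\ge1/B$ for every $i$.

For some $B$, these conditions hold in the setting of [1]. They also hold for untruncated Poisson data with bounded positive rates that are i.i.d. or driven by a stationary, irreducible, aperiodic finite Markov chain. Masks may depend on the counts, and (1) need not hold. Our algorithm does not need to know $B$.

## III. Proposed Algorithm

### A. The Original SA Algorithm

For complete data, Algorithm 1 of [1] is
$$a_t^{\rm SA}=\operatorname*{argmin}_{a\ge0}g(x_t,D_{t-1}^{\rm SA},a),\qquad D_t^{\rm SA}=\operatorname*{argmin}_{D\ge0}\frac1t\sum_{n\le t}g(x_n,D,a_n^{\rm SA})+\lambda\|D\|^2.\tag{2}$$
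Zero counts in the first steps can make a logarithmic term infinite for every value of the variable being optimized. Such terms are omitted. Theorem 3 will show that (2) never leaves the matrices of rank at most one, so we take another approach.

### B. Memory-Limited Global Minimization

For weights $q=(q_x)\ge0$ and a tilt $\Xi\in[0,1]^{N\times K}$, put
$$F(D)=\sum_xq_xh(x,D)+\lambda\|D\|^2+\langle\Xi,D\rangle,\qquad \Delta(q)=\sum_x(1+|x|)^2|q_x-P_x|.$$
For $R\ge1$ and an integer $L\ge1$, let
$$\mathcal C_R=\{D\in[0,R]^{N\times K}:\|d_i\|_1\ge1/R\ \text{for all }i\},\qquad \mathcal X_L=\{x:|x|\le L^2\}.$$
A constraint set like $\mathcal C_R$ is imposed in [4]. Ours grows with time.

**Proposition 1.** *There are an integer $c=c(N,K,\lambda,\mu)\ge2$ and a deterministic solver with the following property for all large $L$. Let $q$ be supported on $\mathcal X_L$ with entries in $[0,2]$, and let the entries of $q$ and $\Xi$ be multiples of $4^{-L}$. Given read access to their bits, the solver returns $\hat D\in\mathcal C_L$, with entries that are multiples of $8^{-L}$, such that*
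$$F(\hat D)\le\min_{\mathcal C_L}F+4^{-L}.$$
*It uses $O(NKL)+(\log_2L)^c$ bits and at most $2^{(\log_2L)^c}$ steps.*

### C. Reading the Weights from the Stream

Divide the stream into epochs of lengths $4^L$, $L=1,2,\dots$. In epoch $L$, set
$$\epsilon=2^{-L},\qquad M=|\mathcal X_L|,\qquad T=2^{\lceil\log_2L\rceil^c},\qquad \Gamma_s=\frac{s\epsilon}{T^2}+\frac\epsilon T\mathbb Z.$$
Thus $M=L^{O(1)}$, $T$ eventually exceeds every fixed power of $L$, and $\epsilon T^r\to0$ for every fixed $r$.

Call $x\in\mathcal X_L$ *heavy* if $|x|\le(\log_2T)^2$, and *light* otherwise. List the heavy points in order of nondecreasing $|x|$. In the first half of the epoch, the $j$th heavy point receives its own block of samples. The length of this block is the largest power of two not exceeding $4^{L-1}/j^2$. The second half is cut into $2T$ equal blocks. To *probe* $x$ is to measure its frequency in the next unused block of the second half.

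**Algorithm 1: Memory-Limited Global Subspace Estimation**

*Input:* the stream, $\lambda$, $\mu$, and a switch $\tau\in\{0,1\}$. Start with the estimate $\mathbf 1$ and the $N\times K$ matrix $\xi_0=0$. In epoch $L$:

1. For each heavy $x$, measure its frequency $\bar P_x$ in its own block. Store only $k_x=\lceil T\bar P_x/\epsilon\rceil\bmod T^3$.
2. For $s=0,\dots,M$, probe each light point in turn. Keep the first $s$ for which all these probes are farther than $2\epsilon/T^3$ from $\Gamma_s$.
3. Form $\xi_L$ by appending an independent fair $L$th binary digit to each entry of $\xi_{L-1}$. Set $\Xi=\tau L\epsilon\,\xi_L$.
4. Run the solver. Whenever it requests a bit of $q_x$, probe $x$ and answer from the following number, which is then discarded:
   - for heavy $x$, the point of $(\epsilon/T)(k_x+T^3\mathbb Z)$ nearest to the probe;
   - for light $x$, the probe rounded up to $\Gamma_s$.
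5. Report the solver's output $D^{(L)}$ as $\hat D_t$ throughout epoch $L+1$.

If a step cannot be completed, or the solver exceeds its resource bounds or returns a point outside $\mathcal C_L$, set $D^{(L)}=\mathbf 1$.

A single probe is too noisy to give the optimal rate. It only restores the leading digits of an accurate estimate whose trailing digits were stored.

**Proposition 2.** *For large $t$, Algorithm 1 uses $O(NK\log t)$ bits, including scratch space, and $O(N)$ amortized word operations per sample.*

*On a $B$-admissible stream and for large $L$, there are an event $E_L$ of probability at least $1-\epsilon^4$ and a random variable $Z_L$ with $\mathbb EZ_L^2\le C\epsilon^2$ such that the following holds on $E_L$. Step 2 succeeds, and all answers in Step 4 agree with one vector $q$ that meets the conditions of Proposition 1 and satisfies*
$$\Delta(q)\le Z_L\le1/(2B).$$

Both propositions are proved in Appendix A.

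## IV. Convergence Analysis

Our first theorem identifies the limit of the loss as the global minimum and gives a uniform rate. The theorems are proved in Appendix B.

**Theorem 1.** *Run Algorithm 1 with $\tau=0$. On every $B$-admissible stream, $f(\hat D_t)$ and $f_t(\hat D_t)$ converge a.s. to $f^*$, and*
$$\mathbb Ef(\hat D_t)-f^*\le Ct^{-1/2}\qquad(t\ge1).$$
*If $f-f^*\ge\kappa\operatorname{dist}(\cdot,\mathcal M)^2$ near $\mathcal M$ for some $\kappa>0$, the risk is $O(1/t)$, with a constant that also depends on $P$.*

The second theorem concerns the whole sequence of estimates. It makes no assumption on the structure of $\mathcal M$.

**Theorem 2.** *Run Algorithm 1 with $\tau=1$. On every $B$-admissible stream, $\hat D_t$ converges a.s. to a global minimizer of $f$. Its risk is at most $Ct^{-1/2}\log t$ for $t\ge2$.*

We next determine the limit of (2). Consider the following equations for $u\in(0,\infty)^N$ and $\alpha=\alpha(y)\ge0$:
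$$2\mu\alpha^2+\|u\|_1\alpha=\|y\|_1,\qquad 2\lambda u_i^2+u_i\,\mathbb E\alpha=\mathbb Ey_i.\tag{3}$$
Define $r=r(y)$ by $r_i=y_i/(\alpha u_i)-1$, with $r(0)=-\mathbf 1$.

**Theorem 3.** *Let $N\ge2$. Let the stream be i.i.d. and fully observed, satisfy B2, and give positive probability to every point of $\{1,2\}^N$. Let $D_0^{\rm SA}\ge0$ have no zero row. Then (3) has a unique solution, and the following hold.*

*(a) Almost surely on $\{y_1\ne0\}$, where $y_1$ is the first count vector, $D_t^{\rm SA}\to uv^T$ with $v=a_1^{\rm SA}/\|a_1^{\rm SA}\|$. On the complement, $D_t^{\rm SA}=0$ for all $t\ge1$.*

*(b) The matrix $uv^T$ is a global minimizer if $K=1$, or if*
$$\mathbb E(b^Tr)_+^2\le4\lambda\mu\|b\|^2\quad\text{for all }b\ge0.\tag{4}$$
*In every other case, no matrix of rank at most one is a local minimizer with finite loss.*

*(c) For a fixed stream, (4) holds for all sufficiently large $\lambda\mu$ and fails for all sufficiently small $\lambda\mu$. For any $\lambda,\mu$ and $N\ge3$, it fails for $\mathrm{Pois}(\rho\mathbf 1)$ when $\rho>0$ is small enough.*

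*Remark:* Take counts uniform on $\{1,2\}^N$, $K\ge2$ and small $\lambda\mu$. By (11) below, the iterates are bounded and the fitted rates are bounded away from zero, so assumptions A1–A3 of [1] hold. The limit is not a local minimizer. Hence [1, Theorem 2] is false as stated. This concerns the exact updates analyzed there, and says nothing about inexact implementations.

Finally, we show that the guarantees of Algorithm 1 are sharp.

**Theorem 4.** *Let $2\le K<N$ and $\lambda,\mu>0$. For all sufficiently large $B$, the following hold, where $\mathcal P$ is the class of i.i.d., fully observed, $B$-admissible streams that follow (1).*

*(a) For some $c_0>0$ and all large $t$, every estimator has worst-case risk at least $c_0t^{-1/2}$ over $\mathcal P$, regardless of its memory.*

*(b) If an estimator converges a.s. to a global minimizer on every stream in $\mathcal P$, then $\sqrt t$ times its worst-case risk tends to infinity.*

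*(c) Suppose that $\hat D_t$ is determined by $t$ and a state of $b_t$ bits. If its risk is at most $Ct^{-\gamma}$, $\gamma>0$, on all i.i.d. $B$-admissible streams, then*
$$b_t\ge\tfrac\gamma2(N-K)K\log_2t-O(1).$$

Thus, for $2\le K\le N/2$, Algorithm 1 has the optimal order of risk in $t$, and its memory is optimal up to an absolute constant.

## V. Conclusion

The expected Poisson subspace loss can be minimized globally in one pass, at the minimax rate, with memory proportional to the size of the estimate. The exact SA iteration of [1] instead solves the rank-one problem.

Our results treat $N$ and $K$ as fixed. The risk constant we obtain is at least exponential in $N$, and the time at which the asymptotic bounds take effect is extremely large. Algorithm 1 therefore establishes what is achievable and is not proposed as a practical method. As in the analysis of [1], the target is the minimizer of $f$ for a stationary stream. We make no claim about recovering $D^\star$ or tracking changes.

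## Appendix A: Proofs of Propositions 1 and 2

We use the following result.

**Theorem 5** ([15, Prop. 4.1], as stated in [16, Thm. 1]). *Consider $s$ integer polynomials in $k$ variables, of degree at most $d$ and coefficient length at most $b$, given in dense form. Their satisfiable sign conditions over $\mathbb R^k$ can be enumerated in work space $(\log b)[k\log(sd)]^{O(1)}$.*

**Lemma 1.** *The function $h(x,\cdot)$ is continuous into $[0,\infty]$. Where it is finite, the code $a$ is unique and continuous in $D$. Moreover:*

*(a) $2\mu\|a\|^2+p^TDa=|x|$. On $\mathcal C_R$, $y_i/(d_i^Ta)\le CR^2\sqrt{1+|x|}$ whenever $y_i\ge1$.*

*(b) On $\mathcal C_R$, $h(x,\cdot)$ is $CR^2(1+|x|)$-Lipschitz and is at most $CR^3(1+|x|)^2$.*

*(c) There is a constant $R_0$ such that $\Delta(q)\le1/(2B)$ and $F(D)\le F(\mathbf 1)+1$ imply $D\in\mathcal C_{R_0}$. In particular, $\mathcal M$ is a nonempty compact subset of $\mathcal C_{R_0}$.*

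*Proof.* Strong convexity gives uniqueness. The optimality condition is
$$\sum_{i:y_i\ge1}\frac{y_id_i}{d_i^Ta}\le D^Tp+2\mu a,$$
with equality on the support of $a$. Taking the inner product with $a$ gives the identity in (a). Summing the coordinates then gives the bound. The function $e^{-g}\in[0,1]$ is jointly continuous and the codes lie in a fixed ball, which proves the continuity statements.

The function $g(x,\cdot,a)$ majorizes $h(x,\cdot)$ and touches it at $D$. Its gradient there has rows $(p_i-y_i/d_i^Ta)a^T$, where the ratio is zero if $y_i=0$. By (a), this bounds the upper directional derivatives of $h$ by $CR^2(1+|x|)$ on the convex set $\mathcal C_R$. Together with $h(x,\mathbf 1)\le g(x,\mathbf 1,e_1)\le C(1+|x|)^2$, this proves (b).

In (c), $F(\mathbf 1)\le C$ and all terms of $F$ are nonnegative, so $\|D\|\le C$. If $y_i\ge1$, then
$$e^{-h(x,D)}\le\max_{a\ge0}(d_i^Ta)e^{-\mu\|a\|^2}\le C\|d_i\|.$$
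These points have $q$-mass at least $1/(2B)$, so $\|d_i\|$ is bounded below. For the last assertion, take $q=P$ and $\Xi=0$. □

A *formula* is a binary tree of operations $+,-,\times,\div$. We call it *explicit* if the label of a node can be computed from its address in space $(\log L)^{O(1)}$.

**Lemma 2.** *For large $L$ and $x\in\mathcal X_L$, there is an explicit formula $\tilde h_x$ of depth $O(\log^2L)$ such that*
$$\Big|\tilde h_x(D)+\sum_i\log y_i!-h(x,D)\Big|\le L^{O(1)}2^{-L^2}\qquad(D\in\mathcal C_L).$$
*Its leaves are entries of $D$, the numbers $\lambda,\mu$, and integers of magnitude $L^{O(1)}$. No divisor in it vanishes at any real $D$.*

*Proof.* We replace the logarithm by a convex polynomial, solve the encoding problem on each possible support, and select among the supports by a rational function.

*Step 1: a polynomial loss.* Let $A=L^6$ and $m=2A^5+1$. Define the polynomial $\psi$ by
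$$\psi(1)=0,\qquad\psi'(1)=-1,\qquad\psi''(z)=\frac{1-(1-z^2/A^2)^m}{z^2}=\frac1{A^2}\sum_{j=0}^{m-1}\Big(1-\frac{z^2}{A^2}\Big)^j.$$
Since $m$ is odd, $\psi$ is convex on $\mathbb R$. On $[-A,A]$, it and its first three derivatives are bounded by $L^{O(1)}$. On $[1/A,A]$ we have $|\psi''-z^{-2}|\le A^2e^{-2A}$. By integration, $|\psi'+1/z|$ and $|\psi+\log z|$ are at most $e^{-A}$ there. Also,
$$z\psi'(z)\ge-1-|z|\qquad(z\in\mathbb R).\tag{5}$$
For $z\le0$ and $z\ge1$, this follows from convexity and $\psi'(1)=-1$. For $0<z<1$, it follows from $\psi''\le z^{-2}$.

Fix $D\in\mathcal C_L$ and set
$$G(a)=p^TDa+\sum_iy_i\psi(d_i^Ta)+\mu\|a\|^2.$$
This function is $2\mu$-strongly convex on $\mathbb R^K$. By Lemma 1(a), the true code $a^*$ has $d_i^Ta^*\in[1/A,A]$ whenever $y_i\ge1$. Hence the values and gradients of $G$ and $g-\sum_i\log y_i!$ at $a^*$ differ by at most $\zeta=L^{O(1)}e^{-A}$. Optimality of $a^*$ gives, for $a\ge0$,
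$$G(a)\ge G(a^*)-\zeta\|a-a^*\|+\mu\|a-a^*\|^2\ge G(a^*)-\zeta^2/(4\mu).$$
It therefore suffices to approximate $\min_{a\ge0}G$.

For $S\subseteq\{1,\dots,K\}$, let $a_S$ minimize $G$ on the coordinate subspace $\mathbb R^S$, without sign constraints. The constrained minimizer equals $a_S$ when $S$ is its support. Thus
$$\min_{a\ge0}G(a)=\min_SG\big((a_S)_+\big).\tag{6}$$
From $a_S^T\nabla G(a_S)=0$ and (5), we get $2\mu\|a_S\|^2\le L^2+CL^3\|a_S\|$. Hence $\|a_S\|\le L^4$.

*Step 2: approximating $a_S$.* Let $S$ be nonempty. On the cube $\|a\|_\infty\le2L^4$ we have $|d_i^Ta|\le A$. So the norm and Lipschitz constant of $\nabla^2G$ on this cube are at most some fixed positive integer power $\Lambda$ of $L$. Put $\delta=\Lambda^{-2K-4}$. With $b$ ranging over $\delta\mathbb Z^S\cap[-L^4,L^4]^S$, form the Shepard-type average [19]
$$a^0=\frac{\sum_b\omega(b)b}{\sum_b\omega(b)},\qquad\omega(b)=\big(\delta^2+\|\nabla_SG(b)\|^2\big)^{-K-1}.$$
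The grid point nearest to $a_S$ gives $\sum_b\omega(b)\ge(C\Lambda^2\delta^2)^{-K-1}$. Strong convexity gives $\|\nabla_SG(b)\|\ge2\mu\|b-a_S\|$. Comparison with the convergent sum $\sum_{j\in\mathbb Z^S}(1+\|j\|)^{-2K-1}$ then yields
$$\sum_b\omega(b)\|b-a_S\|\le C\delta^{-2K-1}.$$
Consequently $\|a^0-a_S\|\le C\Lambda^{2K+2}\delta\le\mu/\Lambda$.

Run Newton's method for $\nabla_SG=0$ from $a^0$. One step turns an error $\eta\le\mu/\Lambda$ into an error at most $\Lambda\eta^2/(4\mu)$, so the iterates stay in the cube. After $\lceil2\log_2L\rceil$ steps, the error is at most $2^{-L^2}$. With Cramer's rule, each step divides only by $\det\nabla_S^2G$, which is at least $(2\mu)^{|S|}$ for all real $D$ and $a$.

*Step 3: selecting the support.* Following [14], put $J=L^2$ and
$$\pi(s)=\prod_{k=-J}^J(s+2^k)^{2J},\qquad\nu(s)=s\,\frac{\pi(s)-\pi(-s)}{\pi(s)+\pi(-s)}.$$
The denominator is positive, $\nu$ is even, and $0\le\nu(s)\le|s|$. If $2^{-J}\le s\le2^J$, some $k$ has $|s-2^k|/(s+2^k)\le1/3$, so $\pi(-s)/\pi(s)\le9^{-J}$. Therefore $\big|\nu(s)-|s|\big|\le2^{-J}$ for $|s|\le2^J$.

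Write (6) using $s_+=(s+|s|)/2$ and $\min(s,s')=(s+s'-|s-s'|)/2$. Replace $|\cdot|$ by $\nu$, and each $a_S$ by its Newton approximation. There are $O(1)$ replacements, and all arguments and Lipschitz constants involved are $L^{O(1)}$. This gives the stated error.

Every sum and product above, including those in the binomial expansion of $\psi$, has $L^{O(1)}$ explicitly indexed terms. Written as balanced trees, the initial average, each Newton step and the final selection have depth $O(\log L)$. Their composition is explicit and has depth $O(\log^2L)$. □

*Proof of Proposition 1.* Let $\tilde F=\sum_xq_x\tilde h_x+\lambda\|D\|^2+\langle\Xi,D\rangle$. On $\mathcal C_L$, it is within $8^{-L}$ of $F$ minus a constant, and $|\tilde F|\le L^{O(1)}$.

Represent each node of this formula by an unreduced ratio of integer polynomials. No denominator has a real zero. Degrees and coefficient lengths grow by at most a constant factor per level. Since the number of variables is fixed, each level has a dense description of length $2^{O(\log^2L)}$. Adding and multiplying such polynomials takes space logarithmic in this length. We compose the $O(\log^2L)$ levels by recomputing each intermediate bit when it is needed. Any bit of the resulting representation $\tilde F=Q_1/Q_2$ is then available in space $(\log L)^{O(1)}$.

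The inequality $\tilde F\le\gamma$ is equivalent to $Q_1Q_2\le\gamma Q_2^2$. Suppose that $\gamma$ and the endpoints of a box are stored with $O(L)$ bits each. By Theorem 5, we can test whether the box meets $\{D\in\mathcal C_L:\tilde F\le\gamma\}$ in additional space $(\log L)^{O(1)}$. A halting deterministic computation cannot repeat a configuration, so the test takes $2^{(\log L)^{O(1)}}$ steps.

Use bisection to find the least feasible $\gamma\in8^{-L}\mathbb Z\cap[-2^L,2^L]$. Then bisect the coordinates to find a grid cube of side $8^{-L}$ in $[0,L]^{N\times K}$ that meets this sublevel set. This takes $O(NKL)$ tests and $O(NKL)$ stored bits. Return the upper corner of the cube, which lies in $\mathcal C_L$. By Lemma 1(b), its suboptimality is at most $L^{O(1)}8^{-L}\le4^{-L}$. □

*Proof of Proposition 2.* We bound the resources, show that all block frequencies are accurate, and deduce that the answers are consistent.

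*Resources.* There are $(\log L)^{O(1)}$ heavy points, and each residue takes $3\log_2T$ bits. The shift and loop indices take $O(\log L)$ bits. Only one frequency is counted at a time. The counters, $\xi_L$, the previous output and the solver together use $O(NKL)+(\log L)^{O(1)}$ bits. Each sample needs one comparison with a stored point and a constant number of counter updates. All other work in the epoch takes $2^{(\log L)^{O(1)}}=o(4^L)$ steps. Since $L=\frac12\log_2t+O(1)$, the resource bounds follow.

*Accuracy.* There are at most $3T$ blocks. Their positions are deterministic, and their lengths are powers of two no smaller than $4^L/(8T)$. Choose a power of two $k\in[L^2,2L^2)$ and split each block into $k$ subsequences of spacing $k$. By B1, each subsequence is within $4^LBe^{-L^2/B}$ of an i.i.d. sample in total variation.

For $n'$ i.i.d. samples, Bernstein's inequality bounds the frequency error of $x$ by $\sqrt{2P_xL^2/n'}+L^2/n'$, except with probability $2e^{-L^2}$. Take a union bound over all subsequences and all $x\in\mathcal X_L$. This gives an event $E_L$ of probability at least $1-\epsilon^4$ on which every block frequency of every $x\in\mathcal X_L$ is within
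$$T\epsilon\sqrt{P_x}+T^2\epsilon^2\tag{7}$$
of $P_x$. In particular, adaptively chosen probes are covered. The bound (7) is at most $2T\epsilon$. By B2, $P_x\le2e^{-|x|/B}$, so for light $x$ it is at most $\zeta:=\epsilon/T^3$.

*Consistency.* Work on $E_L$. For heavy $x$, define $q_x=(\epsilon/T)\lceil T\bar P_x/\epsilon\rceil$. Every probe is within $5T\epsilon$ of $q_x$, while the candidates in Step 4 are $T^2\epsilon$ apart. Thus Step 4 always recovers $q_x$.

The grids $\Gamma_0,\dots,\Gamma_M$ are separated by at least $\epsilon/T^2>6\zeta$. Each $P_x$ is therefore within $3\zeta$ of at most one grid. Some grid is farther than $3\zeta$ from all of them, so Step 2 succeeds. The accepted grid is farther than $\zeta$ from $P_x$ for every light $x$. Hence every later probe of $x$ rounds up to the same number $q_x$ as $P_x$ does. At most $M(M+1)+T\le2T$ probes are used.

*Error.* Rounding contributes at most $M(1+L^2)^2\epsilon/T\le\epsilon$ to $\Delta(q)$. By B2, the points outside $\mathcal X_L$ also contribute at most $\epsilon$. Thus
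$$\Delta(q)\le Z_L:=2\epsilon+\sum_{x\text{ heavy}}(1+|x|)^2|\bar P_x-P_x|,$$
and $Z_L\le CT^2\epsilon\le1/(2B)$ on $E_L$.

By B1, indicators of $x$ at lag $l$ have covariance at most $P_xBe^{-l/B}$. The $j$th heavy point therefore has $\operatorname{Var}\bar P_x\le Cj^2P_x\epsilon^2$, and $j\le2^N(1+|x|)^N$. Minkowski's inequality gives
$$(\mathbb EZ_L^2)^{1/2}\le2\epsilon+C\epsilon\sum_x(1+|x|)^{N+2}e^{-|x|/(2B)}\le C\epsilon.\qquad\square$$

## Appendix B: Proofs of Theorems 1–4

*Proof of Theorem 1.* We first derive an inequality valid for both values of $\tau$. Let $L\ge R_0$ be large. On $E_L$, the two propositions and Lemma 1(c) place $D^{(L)}$ in $\mathcal C_{R_0}$. On that set, $\sum_x(q_x-P_x)h(x,\cdot)$ is $CZ_L$-Lipschitz. For any $D^*\in\mathcal M$, the bound $F(D^{(L)})\le F(D^*)+\epsilon^2$ therefore gives
$$f(D^{(L)})-f^*+\langle\Xi,D^{(L)}-D^*\rangle\le CZ_L\|D^{(L)}-D^*\|+\epsilon^2.\tag{8}$$
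For every $L$ and every outcome, $f(D^{(L)})\le CL^3$ by Lemma 1(b). Hence
$$\mathbb Ef(D^{(L)})-f^*\le C(1+\tau L)2^{-L}.\tag{9}$$
The output $D^{(L)}$ is used at times $4^L\le t\le6\cdot4^L$, so (9) gives the stated rate.

By the Borel–Cantelli lemma, $E_L$ holds for all sufficiently large $L$ a.s. Also $\sum_L\mathbb EZ_L^2/(L2^{-L})^2<\infty$, so
$$Z_L=o(L2^{-L})\quad\text{a.s.}\tag{10}$$
By (8), $f(\hat D_t)\to f^*$ a.s. Condition B1 implies ergodicity. The ergodic theorem and Lemma 1(b) then give $f_t\to f$ uniformly on $\mathcal C_{R_0}$ a.s., so $f_t(\hat D_t)\to f^*$ as well.

Quadratic growth near $\mathcal M$ extends to $\mathcal C_{R_0}$ by compactness, with a smaller $\kappa$. Take $D^*$ nearest to $D^{(L)}$ in (8), with $\Xi=0$. Young's inequality gives $f(D^{(L)})-f^*\le CZ_L^2/\kappa+2\epsilon^2$ on $E_L$. The complement contributes at most $CL^3\epsilon^4$ to the expectation. This proves the $O(1/t)$ bound. □

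*Proof of Theorem 2.* The risk bound is (9). The matrices $\xi_L$ converge to a matrix $\xi$ that is uniform on $[0,1]^{N\times K}$. By (8) and (10), a.s. the sequence $D^{(L)}$ is bounded and all its cluster points lie in $\mathcal M$. Divide (8) by $L2^{-L}$ and use $f\ge f^*$. This shows that every cluster point minimizes $\langle\xi,\cdot\rangle$ over $\mathcal M$.

Each such minimizer is a supergradient at $\xi$ of the finite concave function $\xi'\mapsto\min_{D\in\mathcal M}\langle\xi',D\rangle$. This function is differentiable almost everywhere. The cluster point is therefore a.s. unique. □

*Proof of Theorem 3.* We reduce the iteration to a scalar recursion, and then test its limit against perturbations of higher rank.

Let $\alpha(y;c)$ be the nonnegative root of $2\mu\alpha^2+c\alpha=\|y\|_1$, and $U(m,s)$ that of $2\lambda U^2+sU=m$. Put
$$c(s)=\sum_iU(\mathbb Ey_i,s),\qquad\Phi(s)=\mathbb E\,\alpha(y;c(s)).$$
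Solutions of (3) correspond to fixed points of $\Phi$. This function is continuous, increasing and bounded, and $\Phi(0)>0$. The quadratic equations show that $sc(s)$ strictly increases in $s$, whereas $c(s)\alpha(y;c(s))$ does not increase. Thus $\Phi(s)/s$ strictly decreases from $\infty$ to $0$, and there is exactly one fixed point $s^*$.

(a) If the first count vector is zero, all codes and iterates are zero. Otherwise $v$ is well defined. Suppose that all codes so far are multiples of $v$. Replacing a row $d$ by $(v^Td)v$ preserves all fitted rates, and lowers the penalty unless $d$ is already a multiple of $v$. Hence $D_t^{\rm SA}=u_tv^T$. The same projection argument gives $a_{t+1}^{\rm SA}=\alpha_{t+1}v$.

Almost surely, some observation has all counts positive. From then on $u_t>0$, and no new term is omitted. With $s_t=t^{-1}\sum_{n\le t}\alpha_n$, the updates become
$$\alpha_{t+1}=\alpha(y_{t+1};\|u_t\|_1),\qquad u_{t,i}=U(m_{t,i},s_t).\tag{11}$$
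Here $m_{t,i}$ is the sum of the retained counts of coordinate $i$ divided by $t$, so $m_{t,i}\to\mathbb Ey_i$.

Since $\alpha_n^2\le\|y_n\|_1/(2\mu)$, the sequence $s_t$ is a.s. bounded. The martingale strong law and uniform continuity give $s_t=t^{-1}\sum_{n<t}\Phi(s_n)+o(1)$. Therefore $\limsup s_t\le\Phi(\limsup s_t)$ and $\liminf s_t\ge\Phi(\liminf s_t)$. Both limits must equal $s^*$, which proves (a).

(b) A local minimizer of rank at most one with finite loss has the form $u'v^T$, where $u'>0$ and $v\ge0$ is a unit vector. Varying $u'$ with the codes fixed gives (3), so $u'=u$. A global minimizer exists, so this settles $K=1$.

Equations (3) imply $\alpha u^Tr=2\mu\alpha^2$ and $\lambda\|u\|^2=\mu\mathbb E\alpha^2$. The negative log-likelihood is convex in the rate vector, with gradient $-r$ at $\alpha u$. Use its tangent there as a lower bound and minimize over $a\ge0$. This gives
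$$f(D)\ge f(uv^T)+\lambda\|D\|^2-\frac1{4\mu}\mathbb E\|(D^Tr)_+\|^2.$$
Applying (4) to each column of $D$ proves global optimality.

Now let $K\ge2$ and let $b$ violate (4). Choose a unit vector $w\perp v$ with $w_k\ge0$ whenever $v_k=0$. If some $v_k=0$, take $w=e_k$; otherwise any unit vector orthogonal to $v$ works. Let $\beta(y)=(b^Tr)_+/(2\mu)$ on a finite set of nonzero $y$, and $\beta=0$ elsewhere. For small $s>0$, the matrix $uv^T+sbw^T$ and the coefficients $\alpha v+s\beta w$ are nonnegative. Their product is $\alpha u+s^2\beta b$. Thus
$$f(uv^T+sbw^T)-f(uv^T)\le s^2\big(\lambda\|b\|^2-\mu\mathbb E\beta^2\big)+O(s^4).$$
The bracket is negative once the finite set is large enough.

(c) Let $\Sigma=\mathbb E[rr^T;\,y\ne0]$. By (3), $\Sigma u=4\lambda\mu u$. As $\lambda\mu\to\infty$, (3) also gives $2\lambda u_i^2\to\mathbb Ey_i$, and $2\mu\alpha^2/\|y\|_1\to1$ uniformly in $y\ne0$. Hence
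$$\frac{\Sigma_{ij}}{4\lambda\mu}\to\frac{\mathbb E[y_iy_j/\|y\|_1;\,y\neq0]}{\sqrt{\mathbb Ey_i\,\mathbb Ey_j}}>0.$$
By the Perron–Frobenius theorem, $4\lambda\mu$ is eventually the top eigenvalue of $\Sigma$. This implies (4).

For small $\lambda\mu$, choose $i$ with $u_i\le\|u\|_1/N$ and take $y=\mathbf 1+e_i$. Then $\alpha u_i\le(N+1)/N$, so $r_i\ge1/3$. Thus (4) fails when $36\lambda\mu<\min_{y\in\{1,2\}^N}P_y$.

For $\mathrm{Pois}(\rho\mathbf 1)$, all $u_i$ are equal. Put $z=u_1\alpha(e_1)$. By (3), $2\mu\alpha(e_1)^2=1-Nz$ and $2\lambda u_1^2\le\rho$. If (4) holds, then taking $b=e_1$ and keeping only $y=e_1$ gives
$$\rho e^{-N\rho}(1-z)^2\le4\lambda\mu z^2\le\rho(1-Nz).$$
Since $e^{-N\rho}(1-z)^2\ge1-N\rho-2z$, it follows that $(N-2)z\le N\rho$. However, $\mathbb E\alpha\le N\rho/\sqrt{2\mu}$, so (3) gives $z\sim\sqrt{\rho/(4\lambda\mu)}$ as $\rho\to0$. This is a contradiction. □

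*Proof of Theorem 4.* For (a) and (b), we find a Poisson law whose global minimizers are separated by small changes of the law. For (c), we encode $(N-K)K$ probabilities in the minimizer.

(a) Choose $\rho$ as in Theorem 3(c). Let $f_0$ and $\mathcal M$ be the loss and the minimizer set for $P_0=\mathrm{Pois}(\rho\mathbf 1)$. For $z\in[\rho,2\rho]^N$, let $f_z$ be the loss for $\mathrm{Pois}(z)$. We claim that no $D\in\mathcal M$ minimizes every $f_z$ over $\mathcal M$.

Suppose that $D$ does. By symmetry, so does $\Pi D$ for every row permutation $\Pi$. Hence $f_z(D)=f_z(\Pi D)$ on the cube. After multiplication by $e^{\sum_iz_i}$, both sides are entire power series in $z$. Comparing coefficients gives $h(x,D)=h(x,\Pi D)$ for every fully observed $x$.

Take $y=s(e_i+e_j)$, allowing $i=j$, and let $s\to\infty$. Dropping the linear term of $g$ changes its minimum by $O(\sqrt s)$. The maximum of $(d_i^Ta)(d_j^Ta)$ over unit vectors is attained at the bisector of $d_i$ and $d_j$, which is nonnegative. Therefore
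$$h(x,D)=c_s-s\log\frac{\|d_i\|\|d_j\|+d_i^Td_j}2+O(\sqrt s),$$
where $c_s$ does not depend on $D$. It follows that $DD^T$ is invariant under all permutations, so it is a combination of $I$ and $\mathbf 1\mathbf 1^T$. It has nonnegative entries and rank at most $K<N$, so it is a multiple of $\mathbf 1\mathbf 1^T$. Then $D$ has rank one, contrary to Theorem 3(b). This proves the claim.

By compactness, there are $z_1,\dots,z_J$ and $\gamma_0>0$ such that the functions $\phi_j=f_{z_j}-\min_{\mathcal M}f_{z_j}$ satisfy $\max_j\phi_j\ge2\gamma_0$ on $\mathcal M$. The laws
$$P_{j,\delta}=(1-\delta)P_0+\delta\,\mathrm{Pois}(z_j)$$
follow (1) with two rate vectors, and are admissible with a common $B$. The excess loss of $D$ under $P_{j,\delta}$ is at least
$$(1-\delta)(f_0(D)-\min f_0)+\delta\phi_j(D).\tag{12}$$
On a neighborhood of $\mathcal M$, some $\phi_j$ is at least $\gamma_0$. Outside it, $f_0-\min f_0$ is bounded away from zero and every $\phi_j$ is bounded below. So for small $\delta$, each $D$ has an index $j(D)$ for which (12) is at least $\gamma_0\delta$.

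For $\delta\le1/2$, both $\chi^2$-divergences between $P_0$ and $P_{j,\delta}$ are at most $2\delta^2\chi^2(\mathrm{Pois}(z_j)\|P_0)\le C\delta^2$. Set $\delta=\kappa/\sqrt t$. For any event $E$ determined by $t$ samples and the estimator's randomness, the Cauchy–Schwarz inequality gives
$$\mathbb P_0(E)^2\le e^{C\kappa^2}\mathbb P_{j,\delta}(E),\qquad\mathbb P_{j,\delta}(E)^2\le e^{C\kappa^2}\mathbb P_0(E).\tag{13}$$
Some $j$ has $\mathbb P_0(j(\hat D_t)=j)\ge1/J$. With $\kappa=1$, the risk under $P_{j,\delta}$ is at least $\gamma_0e^{-C}J^{-2}t^{-1/2}$.

(b) Let $D_\infty\in\mathcal M$ be the limit under $P_0$. Choose $j$ such that $E=\{\phi_j(D_\infty)\ge2\gamma_0\}$ has probability at least $1/J$. Given $\eta>0$, choose an event $E'$ determined by finitely many samples and the estimator's randomness, with $\mathbb P_0(E\triangle E')\le\eta$.

Put $A_t=\{\phi_j(\hat D_t)\ge\gamma_0\}$. Then $\limsup\mathbb P_0(E'\setminus A_t)\le\eta$ and $\mathbb P_{j,\delta}(E')\to\mathbb P_0(E')$. By (13),
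$$\liminf_t\mathbb P_{j,\delta}(A_t)\ge1/J-\eta-\sqrt{\eta e^{C\kappa^2}}.$$
Let $\eta\to0$. By (12), the lower limit of $\sqrt t$ times the worst-case risk is at least $\kappa\gamma_0/J$. Since $\kappa$ is arbitrary, (b) follows.

(c) For $k\le K<i$, define two observations. The observation $x^k$ has mask $\{1,\dots,K\}$ and counts $e_k$. The observation $x^{ik}$ has mask $\{1,\dots,K,i\}$ and counts $Ye_k+e_i$, for an integer $Y$ chosen below. Let $P_\theta$ give mass $\theta_{ik}\in[\eta,2\eta]$ to $x^{ik}$, and divide the remaining mass equally among the $x^k$. Write $a^{ik}$ for the code of $x^{ik}$ at $D$, and $z_{ik}=d_i^Ta^{ik}$.

We claim that, for suitable $Y$ and small $\eta$, every minimizer satisfies, after a column permutation,
$$z_{ik}<\tfrac12,\qquad\partial_{a_l}g(x^{ik},D,a^{ik})>0\quad(l\ne k).\tag{14}$$
Consider any sequence of minimizers with $\eta\to0$. Scaling one row with the codes fixed gives $2\lambda\|d_i\|^2\le\mathbb Ey_i$. For $i>K$, the right side is at most $2K\eta$, so $z_{ik}\to0$. Pass to a subsequence on which $d_i/\|d_i\|\to b_i$ for $i>K$, and the top $K\times K$ block tends to some $D'$. Comparison with matrices whose lower rows equal $\eta\mathbf 1^T$ shows that $D'$ minimizes $\lambda\|D'\|^2+K^{-1}\sum_kh(x^k,D')$.

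Let $\varphi(s)=\min_{z>0}(z-\log z+\mu z^2/s^2)$. Then $h(x^k,D')\ge\varphi(\|d'_k\|)$, with equality exactly when $d_k'$ is orthogonal to the other rows. The function $\lambda s^2+\varphi(s)/K$ is coercive and strictly convex in $\log s$, so it has a unique minimizer $\sigma$. Since the rows are nonnegative, $D'=\sigma I$ after a column permutation.

Consequently $a^{ik}$ tends to the minimizer $a\ge0$ of
$$\sigma\|a\|_1-Y\log a_k-\log(b_i^Ta)+\mu\|a\|^2.$$
Its optimality conditions give $\sigma\|a\|_1+2\mu\|a\|^2=Y+1$ and $\sigma a_k+2\mu a_k^2\ge Y$. Hence $\sigma\sum_{l\ne k}a_l\le1$. Fix $Y$ so large that the second condition forces $a_k>4K/\sigma$. Then $\|a\|\le2a_k$.

Increasing $D_{ik}$ with the codes fixed cannot lower the loss. Since every $z_{il}$ is eventually less than one,
$$2\lambda D_{ik}\ge\sum_l\theta_{il}a_k^{il}\Big(\frac1{z_{il}}-1\Big)\ge\eta\,a_k^{ik}\,\frac{1-z_{ik}}{z_{ik}}.$$
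Multiply by $\|d_i\|/\eta$ and pass to the limit. This gives $2Kb_{ik}\ge a_k/(b_i^Ta)\ge1/2$, so $b_i^Ta\ge a_k/(4K)$. The derivative in (14) therefore has a limit of at least $\sigma-4K/a_k>0$. This proves the claim.

Fix such $Y$ and $\eta$. All $P_\theta$ are then admissible with a common $B$. The conditions (14) are open in $D$. By compactness, they hold at every $\delta$-minimizer for every $\theta$, once $\delta$ is small. They force $a^{ik}$ to be a multiple of $e_k$. So multiplying $D_{ik}$ by $e^s$ changes the loss by at most
$$\lambda D_{ik}^2(e^{2s}-1)+\theta_{ik}\big[z_{ik}(e^s-1)-s\big].$$
This quantity must be at least $-\delta$. Taking $s=\pm\sqrt\delta$ gives
$$\big|2\lambda D_{ik}^2-\theta_{ik}(1-z_{ik})\big|\le C\sqrt\delta.$$
Hence one matrix is a $\delta$-minimizer only for a set of $\theta$ of volume at most $C\delta^{(N-K)K/2}$. If the risk is at most $\delta$ for every $\theta$, then each $\theta$ has a $\delta$-minimizer among the at most $2^{b_t}$ possible outputs. Comparing volumes with $\delta=Ct^{-\gamma}$ proves (c). □
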